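# Shapley Value-Based Network Centrality by Equal Division

Claude

*Autonomous unpublished manuscript*

## Abstract

Michalak, Aadithya, Szczepański, Ravindran, and Jennings found closed forms for the Shapley values of four centrality games on a network $G=(V,E)$. With unit-cost arithmetic and function evaluation, two of these can be computed in time $O(|V|+|E|)$ and the other two in time $O(|V||E|+|V|^2\log|V|)$. Their proof counts three families of permutations. We give a proof that computes no probability. Each game is written as a signed combination of games $C\mapsto\min(|C\cap T|,k)$, in which the members of $T$ share the payoff equally. The main observation is that the game in which a node needs $k$ neighbours in the coalition takes just two such terms per node. The proof also covers directed networks and node-dependent thresholds and cutoffs.

## 1. Introduction

The importance of a node often depends on which other nodes could take its place. Game-theoretic centrality accounts for this by assigning a value to every group of nodes and ranking individual nodes by their Shapley values. The definition involves exponentially many groups, so its use on large networks calls for explicit formulae.

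Michalak et al. (2013) supplied such formulae for four games. In each, the value of a coalition $C$ measures how much of the network it influences:

- $g_1$ counts the nodes that belong to $C$ or have a neighbour in $C$.
- $g_2$ counts the nodes $u$ that belong to $C$ or have at least $k(u)$ neighbours in $C$.
- $g_3$ counts the nodes $u$ within distance $d_{\mathrm{cutoff}}(u)$ of $C$.
- $g_4$ sums, over all nodes, a function $f$ of their distance from $C$.

Their main result consists of these four formulae and the running times in Table 1. They also proposed an approximation, evaluated experimentally, for a weighted version $g_5$ of $g_2$.

| Game | Contribution of a node $u$ to the game | Time for all Shapley values |
|---|---|---|
| $g_1$ | $q_{N[u],1}$ | $O(\lvert V\rvert+\lvert E\rvert)$ |
| $g_2$ | $q_{N[u],k(u)}-q_{N(u),k(u)-1}$ | $O(\lvert V\rvert+\lvert E\rvert)$ |
| $g_3$ | $q_{B(u),1}$ | $O(\lvert V\rvert\lvert E\rvert+\lvert V\rvert^2\log\lvert V\rvert)$ |
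| $g_4$ | $\sum_j f(d_j)\,(q_{T_j,1}-q_{T_{j-1},1})$ | $O(\lvert V\rvert\lvert E\rvert+\lvert V\rvert^2\log\lvert V\rvert)$ |

Table 1: The proof in outline. Here $q_{T,k}(C)=\min(|C\cap T|,k)$. The sets $N(u)$, $N[u]$ and $B(u)$ are the open neighbourhood, closed neighbourhood and cutoff ball of $u$. The set $T_j$ consists of the $j+1$ nodes nearest to $u$, the last of them at distance $d_j$.

Our contribution is a shorter proof of this result:

- All four formulae follow from one fact: the game $q_{T,k}$ is divided equally among the members of $T$.
- For $g_2$, a node and its neighbours play different roles, so equal division does not apply directly. A one-line identity removes this asymmetry.
- For $g_4$, the formula is read off term by term, in the form that the algorithm needs. Ties require no attention, and $f$ need not be positive or monotone.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the proof, followed by the calculations behind the approximation for $g_5$. Section 5 compares the proof with earlier ones, and Section 6 concludes.

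## 2. Related Literature

Suri and Narahari (2008) used $g_1$ to select influential nodes and estimated its Shapley value by sampling. The exact algorithms are due to Aadithya, Ravindran, Michalak, and Jennings (2010) and, in journal form, Michalak et al. (2013). Szczepański et al. (2015) developed a general polynomial-time framework for semivalue centralities. The recent empirical study of Dharmawan, Limanta, Liu, and Chin (2026) uses the algorithms for $g_1$, $g_2$ and $g_3$ and refers to the original correctness proofs.

Decomposing a game into pieces that are solved by symmetry goes back to Shapley (1953), and it underlies the MC-Nets of Ieong and Shoham (2005). Two instances of this method are close to our argument.

- **Coverage.** An item that any member of a set can supply is credited equally to those members. On networks this gives the $\beta$-measure (van den Brink & Gilles, 2000; van den Brink, Borm, Hendrickx, & Owen, 2008). Chen and Teng (2017) use the same principle for influence spread. Our treatment of $g_1$ and $g_3$ is this standard argument.
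- **Airport games.** Littlechild and Owen (1973) solved the game in which a coalition is worth the maximum of its members' numbers, by cutting it into nested coverage games. For nonnegative, nonincreasing $f$, game $g_4$ is a sum of such games. Our identity for $g_4$ is a regrouping of their decomposition. Milićević (2026) extends their method to other order statistics, using symmetric threshold games. The differences of reciprocals in Section 4.4 also occur, as probabilities, in Cabello and Chan (2018, Lemma 4).

We are not aware of an earlier use of Proposition 2 for this problem. It is the step that brings $g_2$ under the same argument as the other three games.

## 3. Preliminaries and Notation

Let $G=(V,E)$ be a finite directed graph without loops or parallel edges, and let $n=|V|$. An undirected edge is treated as two opposite directed edges. Write
$$N(u)=\{v:(v,u)\in E\},\qquad N[u]=N(u)\cup\{u\},\qquad \deg(u)=|N(u)|.$$
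When edges have positive lengths, $d(v,u)$ is the length of a shortest path from $v$ to $u$, or $\infty$ if there is none. For $C\ne\emptyset$, put $d(C,u)=\min_{v\in C}d(v,u)$. We write $\mathbf 1[P]$ for the indicator of a statement $P$.

Arithmetic operations, comparisons and evaluations of $f$ have unit cost. We use one algorithmic result: with nonnegative edge lengths, all distances from a given node can be computed in time $O(|E|+n\log n)$ (Fredman & Tarjan, 1987). By reversing the edges and sorting, we can list all nodes in order of their distance *to* a given node within the same bound.

A *game* is a function $\nu:2^V\to\mathbb R$ with $\nu(\emptyset)=0$. The *Shapley value* $SV_v(\nu)$ is the average of $\nu(C\cup\{v\})-\nu(C)$ over all orderings of $V$, where $C$ is the set of predecessors of $v$. Four standard properties are immediate from this definition:

1. *Efficiency:* the values sum to $\nu(V)$.
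2. *Symmetry:* interchangeable nodes have equal values.
3. *Null player:* a node that never changes the value of a coalition gets $0$.
4. *Linearity:* $SV_v(\nu)$ is linear in $\nu$.

Our only building block is the *capped counting game*
$$q_{T,k}(C)=\min(|C\cap T|,k)\qquad(T\subseteq V,\ k\ge0).$$
For $T=\emptyset$ this is the zero game.

**Proposition 1.** *If $0\le k\le|T|$, then $SV_v(q_{T,k})$ equals $k/|T|$ for $v\in T$ and $0$ for $v\notin T$.*

*Proof.* Nodes outside $T$ are null, nodes in $T$ are interchangeable, and the values sum to $q_{T,k}(V)=k$. ∎

## 4. Formulae and Algorithms for the Centrality Games

Each node $u$ has a positive integer threshold $k(u)$. All thresholds above $\deg(u)$ have the same effect, so we replace $k(u)$ by $\min(k(u),1+\deg(u))$ throughout. Each node also has a cutoff $d_{\mathrm{cutoff}}(u)\ge0$, which defines the ball
$$B(u)=\{v:d(v,u)\le d_{\mathrm{cutoff}}(u)\}.$$
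Let $f$ be any real-valued function on the distances that occur, including $\infty$ if it occurs. The games $g_1,\dots,g_4$ vanish at $\emptyset$ and are otherwise given by
$$
\begin{aligned}
\nu_1(C)&=\sum_{u\in V}\mathbf 1\big[C\cap N[u]\neq\emptyset\big], &
\nu_2(C)&=\sum_{u\in V}\mathbf 1\big[u\in C\text{ or }|C\cap N(u)|\ge k(u)\big],\\
\nu_3(C)&=\sum_{u\in V}\mathbf 1\big[C\cap B(u)\neq\emptyset\big], &
\nu_4(C)&=\sum_{u\in V}f(d(C,u)).
\end{aligned}
$$

For each $u$, list all nodes by nondecreasing distance to $u$, breaking ties arbitrarily and numbering positions from $0$. Let $d^u_j$ be the distance at position $j$, and let $p_u(v)$ be the position of $v$. The following theorem collects the exact results of Michalak et al. (2013, Sections 4.1–4.4).

**Theorem 1.** *For every node $v$,*
$$SV_v(\nu_1)=\sum_{u:\,v\in N[u]}\frac1{1+\deg(u)},\tag{1}$$
$$SV_v(\nu_2)=\frac{k(v)}{1+\deg(v)}+\sum_{u:\,v\in N(u)}\frac{1+\deg(u)-k(u)}{\deg(u)(1+\deg(u))},\tag{2}$$
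$$SV_v(\nu_3)=\sum_{u:\,v\in B(u)}\frac1{|B(u)|},\tag{3}$$
$$SV_v(\nu_4)=\sum_{u\in V}\Bigg(\frac{f(d(v,u))}{1+p_u(v)}-\sum_{j=p_u(v)+1}^{n-1}\frac{f(d^u_j)}{j(j+1)}\Bigg).\tag{4}$$
*In the unit-cost model, the values of all nodes can be computed in time $O(|V|+|E|)$ for $g_1$ and $g_2$, and in time $O(|V||E|+|V|^2\log|V|)$ for $g_3$ and $g_4$.*

By linearity, it suffices to find the Shapley value of the summand belonging to one node $u$ and then add over $u$. The algorithms do the same, accumulating the results in an array $SV$ that is initially zero.

### 4.1 Game 1: Nodes Within One Hop

The summand is $q_{N[u],1}$, so Proposition 1 gives (1). Adding $1/|N[u]|$ to the entry of each member of $N[u]$, for every $u$, takes time $O(|V|+|E|)$.

### 4.2 Game 2: Nodes with Enough Neighbours in the Coalition

Fix $u$, write $k=k(u)$ and $\delta=\deg(u)$, and denote the summand by
$$\tau_{u,k}(C)=\mathbf 1\big[u\in C\text{ or }|C\cap N(u)|\ge k\big].$$

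**Proposition 2.** $\tau_{u,k}=q_{N[u],k}-q_{N(u),k-1}$.

*Proof.* Let $c=|C\cap N(u)|$. If $u\in C$, the right side is $\min(c+1,k)-\min(c,k-1)=1$. Otherwise it is $\min(c,k)-\min(c,k-1)=\mathbf 1[c\ge k]$. ∎

By Proposition 1, node $u$ receives $k/(1+\delta)$, nodes outside $N[u]$ receive $0$, and each member of $N(u)$ receives
$$\frac{k}{1+\delta}-\frac{k-1}{\delta}=\frac{1+\delta-k}{\delta(1+\delta)}.\tag{5}$$
This proves (2). Algorithm 1 performs the two equal divisions in total time $O(|V|+|E|)$.

**Algorithm 1: Shapley values for Game 2**

```
for each u in V:
    for each v in N[u]:  SV[v] += k(u) / (1 + deg(u))
    for each v in N(u):  SV[v] -= (k(u) - 1) / deg(u)
```

For example, take the undirected path $a,b,c$ with $k=2$. The summand of $b$ is divided as
$$\left(\tfrac23,\tfrac23,\tfrac23\right)-\left(\tfrac12,0,\tfrac12\right)=\left(\tfrac16,\tfrac23,\tfrac16\right).$$
Each endpoint keeps its own unit, so the Shapley values are $(\frac76,\frac23,\frac76)$.

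### 4.3 Game 3: Nodes Within a Cutoff Distance

The summand is $q_{B(u),1}$, so Proposition 1 gives (3). One shortest-path computation finds $B(u)$, and crediting its members takes time $O(n)$. The total over all $u$ is $O(n|E|+n^2\log n)$.

### 4.4 Game 4: A Function of the Distance to the Coalition

Fix $u$, and let $w_0=u,w_1,\dots,w_{n-1}$ be its list. Put $d_j=d^u_j$, $T_j=\{w_0,\dots,w_j\}$ and $T_{-1}=\emptyset$.

**Proposition 3.** *The summand of $u$ in $\nu_4$ equals $\sum_{j=0}^{n-1}f(d_j)\,(q_{T_j,1}-q_{T_{j-1},1})$.*

*Proof.* At a coalition $C$, the $j$th difference is $1$ if $w_j$ is the first member of $C$ in the list, and $0$ otherwise. For that first member, $d_j=d(C,u)$. Both sides vanish at $C=\emptyset$. ∎

By Proposition 1, the $j$th difference gives $w_i$ nothing if $j<i$. It gives $\frac1{i+1}$ if $j=i$, and $\frac1{j+1}-\frac1j$ if $j>i$. Hence $w_i$ receives
$$\frac{f(d_i)}{i+1}-\sum_{j=i+1}^{n-1}\frac{f(d_j)}{j(j+1)},$$
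which proves (4). Since any tie-breaking is allowed, we may in particular list $v$ last among the nodes at its distance, as Michalak et al. do.

**Algorithm 2: Shapley values for Game 4**

```
for each u in V:
    list the nodes w[0..n-1] by their distances d[0..n-1] to u
    s = 0
    for i = n-1 down to 0:
        SV[w[i]] += f(d[i]) / (i + 1) - s
        if i > 0:  s += f(d[i]) / (i (i + 1))
```

When $w_i$ is credited, $s$ equals the sum over $j>i$ displayed above. Each $u$ needs one sorted list and one linear scan, so the total time is $O(n|E|+n^2\log n)$. This completes the proof of Theorem 1. ∎

### 4.5 Game 5: Nodes with Enough Incoming Weight

This game is not part of Theorem 1. Michalak et al. derive an exact expression for its Shapley value and then substitute Gaussian distributions into it, following Fatima, Wooldridge, and Jennings (2007). They prove no error bound, and we claim none. For completeness we give their derivation, with (5) supplying the coefficients.

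Let edges have positive weights $W(v,u)$. Fix a node $u$ of degree $\delta$ with cutoff $t>0$. Its summand in $g_5$ is
$$\sigma_u(C)=\mathbf 1\Big[u\in C\text{ or }\sum_{v\in C\cap N(u)}W(v,u)\ge t\Big].$$
For $v\in N[u]$, let $X^v_m$ be the total weight sent to $u$ by a uniformly random $m$-subset of $N(u)\setminus\{v\}$.

**Proposition 4.** *Nodes outside $N[u]$ are null in $\sigma_u$, and*
$$SV_u(\sigma_u)=\frac1{1+\delta}\sum_{m=0}^{\delta}\Pr[X^u_m<t],$$
$$SV_v(\sigma_u)=\sum_{m=0}^{\delta-1}\frac{\delta-m}{\delta(1+\delta)}\Pr\big[t-W(v,u)\le X^v_m<t\big]\qquad(v\in N(u)).$$

*Proof.* The game depends only on $C\cap N[u]$. In a uniformly random ordering, $u$ follows exactly $m$ of its neighbours with probability $1/(1+\delta)$. It contributes precisely when their total weight is below $t$.

Now let $v\in N(u)$. The event that $v$ precedes $u$ and follows exactly $m$ members of $N(u)$ is the event that $v$ contributes to $\tau_{u,m+1}$. By (5), it has probability $(\delta-m)/(\delta(1+\delta))$. On this event, $v$ contributes to $\sigma_u$ precisely when the weight of those $m$ nodes lies in $[t-W(v,u),t)$. If $v$ follows $u$, it contributes nothing.

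In both cases, relabelling shows that the $m$ earlier neighbours form a uniform $m$-subset of those available. ∎

The approximation needs the mean and variance of each $X^v_m$. Suppose the subset is drawn from $r\ge2$ weights with sum $\alpha$ and sum of squares $\beta$. The mean is $m\alpha/r$. The centred weights $y_i$ sum to zero, so $\sum_{i\ne j}y_iy_j=-\sum_i y_i^2$. The variance is therefore
$$\Big(\frac mr-\frac{m(m-1)}{r(r-1)}\Big)\sum_i y_i^2=\frac{m(r-m)}{r(r-1)}\Big(\beta-\frac{\alpha^2}r\Big).$$

If $r\le1$ or the variance is zero, the variable is constant and is used as it is. Otherwise it is replaced by a Gaussian with the same two moments. Once the sum and the sum of squares of the weights into each node are stored, each term takes constant time, counting the Gaussian distribution function as one operation. The total is $O\big(\sum_u(1+\deg(u))^2\big)$, which is $O(|V||E|)$ when $E\neq\emptyset$.

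## 5. Comparison with Earlier Proofs

The formulae and time bounds are those of Michalak et al., so the relevant comparison concerns the arguments. Table 2 also includes the proof one obtains by applying the classical results of Section 2 where they fit.

| Game | Michalak et al. | With classical results | This paper |
|---|---|---|---|
| $g_1,g_3$ | A permutation count | Equal division | Equal division |
| $g_2$ | A second count, with separate cases for the node and its neighbours | A separate probability calculation remains | Difference of two equal divisions |
| $g_4$ | A third count, conditioning on the nearest predecessor, a telescoping sum and a tie convention | Airport decomposition, then summation by parts to reach (4) | Difference of two equal divisions for each term |

Table 2: The steps needed to obtain formulae (1)–(4).

Relative to the classical route, the saving is small for $g_4$ and lies mainly in $g_2$. There, allowing caps larger than $1$ matters. With coverage games alone, the two terms of Proposition 2 can become exponentially many. The following observation is not needed for Theorem 1.

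**Proposition 5.** *Let $1\le k\le1+\deg(u)$. Every representation $\tau_{u,k}=\sum_{T\ne\emptyset}c_T\,q_{T,1}$ has at least $\binom{\deg(u)}{k-1}$ nonzero coefficients.*

*Proof.* Subtracting the value at $V\setminus X$ from the value at $V$ gives
$$1-\tau_{u,k}(V\setminus X)=\sum_{\emptyset\ne T\subseteq X}c_T.$$
Let $X$ consist of $u$ and all but $k-1$ of its neighbours. The left side is $1$ for $X$ and $0$ for every proper subset of $X$. Induction on $|T|$ gives $c_T=0$ for $\emptyset\ne T\subsetneq X$, and hence $c_X=1$. There are $\binom{\deg(u)}{k-1}$ choices of $X$. ∎

Michalak et al. (2013, Section 4.4) considered a decomposition by MC-Nets and set it aside because it would use $O(|V|^3)$ rules. Capped counting games avoid this cost. Games $g_1$, $g_2$ and $g_3$ need at most two terms per node, and the terms for a node in $g_4$ are nested and can be processed in one scan.

## 6. Conclusions and Future Work

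The exact formulae and running times for all four centrality games follow from equal division and two elementary identities. Since these are identities between games, they can be used with any linear solution concept once its value on capped counting games is known. It would be useful to determine which other group centralities are short signed combinations of such games. Any such representation that can be constructed in polynomial time gives a polynomial-time algorithm for the Shapley value.
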